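# Efficiency Measurement for All Firms: How Far the Root-n Rate Extends

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – The efficiency score $P(Y\le y\mid X\le x)$ of Aragon, Daouia and Thomas-Agnan can be estimated at rate $n^{-1/2}$ where the distribution function of the inputs is bounded away from zero. We determine the minimax mean absolute error when every firm of an i.i.d. sample must be scored, the true score is monotone, and the number $p$ of inputs is fixed. Over associated input distributions, its exact order is
$$n^{-1/2}(\log\log n)^{2^{p-1}-1}.$$
The lower bound holds for one fixed and known input distribution. Under the weaker assumption of positive lower orthant dependence, the order is $n^{-1/p}$ for $p\ge3$. The empirical score attains both rates.

### Mesurer l'efficacité de toutes les firmes : les limites de la vitesse paramétrique

**RÉSUMÉ.** – Nous déterminons l'ordre de l'erreur absolue moyenne minimax sur les scores d'efficacité, supposés monotones, de $n$ firmes i.i.d. utilisant un nombre fixé $p$ d'inputs. Il vaut $n^{-1/2}(\log\log n)^{2^{p-1}-1}$ pour des inputs associés, et $n^{-1/p}$ sous la seule dépendance positive par orthants inférieurs lorsque $p\ge3$.

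*Key words:* Efficiency Score; Minimax Lower Bound; Association; Curse of Dimensionality.

## 1 Introduction

A firm that turns inputs $x\in\mathbb R_+^p$ into outputs $y\in\mathbb R_+^q$ can be assessed against its *peers*, the firms that use no more of any input. Conditioning on this group underlies the partial frontiers of CAZALS, FLORENS and SIMAR [2002] and of ARAGON, DAOUIA and THOMAS-AGNAN [2005]. ARAGON, DAOUIA and THOMAS-AGNAN [2006], hereafter ADT, dispense with the frontier and score the firm by
$$\alpha(x,y)=P(Y\le y\mid X\le x).$$
A main attraction of these methods is their rate of convergence, $n^{-1/2}$ in every dimension.

That rate is established for firms with many peers. Theorem 3.1 of ADT requires the input distribution function (df) $F_X$ to be bounded away from zero. Their Theorem 3.2, on the isotonized estimator, concerns a fixed interior rectangle. Later work treats multivariate quantile scores (DAOUIA and SIMAR [2007]) and the asymptotics of the isotonization (DAOUIA and PARK [2013]). An application, however, reports a score for each observed firm, and some of these firms have few peers. For envelopment estimators, KNEIP, SIMAR and WILSON [2015] showed that evaluation at the sample points changes the asymptotic theory. We know of no minimax result for the scores $\alpha(X_i,Y_i)$ of a whole sample.

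The relevant quantity is $F_X(X)$, the proportion of peers of a random firm. Its law is the Kendall distribution of the inputs (BARBE, GENEST, GHOUDI and RÉMILLARD [1996]). Since inputs tend to be large or small together, it is natural to assume positive dependence. The standard notion is *association* (ESARY, PROSCHAN and WALKUP [1967]), which holds whenever the inputs are nondecreasing functions of independent shocks.

The closest work on $F_X(X)$ under positive dependence is that of CAPÉRAÀ, FOUGÈRES and GENEST [1997] and FILL and SUN [2024]. They consider laws for which this variable is stochastically at least as large as under independence. For such laws the root-$n$ rate extends at once to the whole sample, by (3) below. Fill and Sun note that they cannot derive this comparison from association.

We show that under association the root-$n$ rate does not extend to the whole sample when $p\ge2$, for any estimator. We also find the exact loss in mean absolute error. It is a factor $\log\log n$ for two inputs, $(\log\log n)^3$ for three, $(\log\log n)^7$ for four, and $(\log\log n)^{2^{p-1}-1}$ in general. The power of $n$ is thus free of the dimension, while the power of $\log\log n$ is exponential in it. If association is weakened to positive lower orthant dependence, the usual curse of dimensionality returns.

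Section 2 sets up the problem and Section 3 states the rates. Section 4 constructs the least favorable input distribution, and Section 5 discusses the scope of the results. Lemmas and proofs are gathered in the Appendix.

## 2 The Scoring Problem

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with common law $P$ on $\mathbb R_+^{p+q}$, and let $\mu$ be the law of the inputs. Coordinates are written as superscripts, vector inequalities are componentwise, and $[p]=\{1,\dots,p\}$. For $S\subset[p]$, put
$$F_S(x)=P(X^j\le x^j\text{ for all }j\in S),$$
so that $F_\emptyset=1$ and $F_{[p]}=F_X$. The monotonicity hypothesis of ADT, in its weak form, is:

- **(M)** For every $y$, the function $x\mapsto\alpha(x,y)$ is nonincreasing on $\{F_X>0\}$.

We compare three classical assumptions on the inputs.

- **(D1)** *Conditional increase in sequence.* The law $\mu$ has a density and, for all $j$ and $t$, $P(X^j\le t\mid X^1=x^1,\dots,X^{j-1}=x^{j-1})$ is nonincreasing in $(x^1,\dots,x^{j-1})$.
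- **(D2)** *Association.* $\mathrm{Cov}(f(X),g(X))\ge0$ for all bounded, measurable, nondecreasing $f$ and $g$.
- **(D3)** *Positive lower orthant dependence.* $F_X\ge\prod_{j=1}^pF_{\{j\}}$.

Each implies the next (BARLOW and PROSCHAN [1975]). Under (D3), $F_X(X)>0$ almost surely, so the scores of the observed firms are well defined. Association gives in particular
$$F_X(x)\ge F_S(x)\,F_{S^c}(x)\qquad\text{for all }x\text{ and all }S\subset[p].\tag{1}$$

An estimator is any vector $T=(T_1,\dots,T_n)$ of measurable functions of the sample. Its risk is the expected error per firm,
$$r_n(T,P)=\frac1n\sum_{i=1}^nE\,\bigl|T_i-\alpha(X_i,Y_i)\bigr|.$$
For each assumption D, let $R_n(\mathrm D)=\inf_T\sup_Pr_n(T,P)$, where the supremum is over the laws satisfying (M) and D.

Throughout, $p\ge1$ and $q\ge1$ are fixed, and
$$h=2^{p-1}-1.$$
We write $a_n\asymp b_n$ if, for large $n$, the ratio lies between two positive constants depending only on $p$ and $q$.

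## 3 Minimax Rates

**Estimators:** The upper bounds need no smoothing. Consider the empirical score
$$\alpha_n(x,y)=\frac{\sum_{i=1}^n\mathbb 1(X_i\le x,\,Y_i\le y)}{\sum_{i=1}^n\mathbb 1(X_i\le x)},$$
evaluated at the observations. For an order-preserving version, minimize $\sum_i|t_i-\alpha_n(X_i,Y_i)|$ over $t\in[0,1]^n$ subject to
$$t_i\ge t_k\quad\text{whenever }X_i\le X_k\text{ and }Y_i\ge Y_k.\tag{2}$$
Let $\tilde\alpha_n$ be the minimizer of least Euclidean norm. Under (M) and (D3), Lemma A.1 gives
$$r_n(\alpha_n,P)\le\frac{M_n(\mu)}{\sqrt n},\qquad r_n(\tilde\alpha_n,P)\le\frac{2M_n(\mu)}{\sqrt n},\tag{3}$$
where
$$M_n(\mu)=E\min\bigl\{\sqrt n,\ F_X(X)^{-1/2}\bigr\}.$$

**Associated inputs:** The interval $[1/n,1]$ contains about $\log n$ scales of $F_X(X)$, and a single scale can contribute a constant to $M_n(\mu)$. The first theorem shows that very few scales can do so at the same time.

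**THEOREM 3.1.** *There is a constant $C_p$ such that, for every input law satisfying (1), and in particular for every associated one,*
$$M_n(\mu)\le C_p(\log\log n)^{h}\qquad\text{for all }n\ge16.$$

The exponent arises as follows. There are $2^{p-1}$ ways of splitting the inputs into two complementary groups. To each point $x$ and each split, the proof attaches an integer label with $O(\log\log n)$ possible values. The points that share all their labels make a bounded contribution to $M_n(\mu)$. This contribution decays rapidly with the smallest label, which leaves $2^{p-1}-1$ labels free.

The next theorem shows that no estimator improves on this exponent.

**THEOREM 3.2.** *Let $p\ge2$. There are an associated law $\mu_*$ with a density on $(0,2)^p$, and constants $c>0$ and $n_0$, with the following property. For every $n\ge n_0$ and every estimator $T$, some law $P$ with input distribution $\mu_*$ satisfies (M) and*
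$$r_n(T,P)\ge c\,n^{-1/2}(\log\log n)^{h}.$$
*The law $P$ can be chosen with a joint density and with outputs stochastically nondecreasing in the inputs. Moreover, for every $p\ge1$,*
$$R_n(\mathrm{D2})\asymp n^{-1/2}(\log\log n)^{2^{p-1}-1}.$$

The law $\mu_*$ does not depend on $n$, and the estimator may use it. The lower bound applies to every choice of kernel, bandwidth, boundary correction and isotonization.

**Stronger and weaker dependence:** The two neighboring assumptions lead to different rates.

**THEOREM 3.3.** *For every $p\ge1$, $R_n(\mathrm{D1})\asymp n^{-1/2}$. Furthermore,*
$$R_n(\mathrm{D3})\asymp\begin{cases}n^{-1/2}\log\log n,&p=2,\\ n^{-1/p},&p\ge3.\end{cases}$$

Both $\alpha_n$ and $\tilde\alpha_n$ attain all the rates in Theorems 3.2 and 3.3, without knowing which dependence assumption holds.

## 4 A Least Favorable Input Distribution

Let $p\ge2$. We seek an associated law with many groups of firms in which a group of mass $\delta$ has a proportion of peers of order at most $\delta^2$. Each such group will cost $n^{-1/2}$ in risk.

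We borrow two devices. Coordinatewise minima of independent shocks come from MARSHALL and OLKIN [1967]. Lexicographic orders with varying signs are used in the theory of scrambling orders; see SPENCER [1971], who credits Hajnal.

**Sites:** List the subsets of $[p]$ that contain $1$ by nonincreasing size, as $A_1=[p],A_2,\dots,A_{h+1}=\{1\}$. Then
$$A_k\subset A_l\quad\Longrightarrow\quad l\le k.\tag{4}$$
A *site* is an integer vector $v=(v_1,\dots,v_{h+1})$ with
$$v_1>\dots>v_h\ge1,\qquad 1\le v_{h+1}\le2^{s(v)},\qquad\text{where }s(v)=\sum_{k=1}^h4^{v_k}.$$
The sites with the same $(v_1,\dots,v_h)$ form a *group*. Distinct groups have distinct values of $s$, and $\binom mh$ groups have $v_1\le m$.

**Orders:** Each input $j$ orders the sites. Suppose that $v$ and $w$ first differ at position $k$, with $w_k>v_k$. Then $w$ is placed below $v$ if $j\in A_k$, and above $v$ otherwise. This is a lexicographic order with signs, hence a linear order.

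Since $A_1=[p]$, each site has finitely many sites above it. The site in the $\ell$-th highest position of order $j$ receives the interval $I_v^j=(1/(\ell+1),1/\ell)$. Put $B_v=\prod_jI_v^j$.

**Shocks:** Declare each site $v$ *active*, independently, with probability $4^{-s(v)}$. These probabilities sum to $2^{-s}$ over a group. Hence, for every integer $t$,
$$\sum_{v:\,s(v)\ge t}4^{-s(v)}\le2^{1-t}.\tag{5}$$
As $s\ge4$, the expected number of active sites is at most $1/8$.

Let $U^1,\dots,U^p$ be uniform on $(0,1)$, independent of each other and of the activity of the sites. Set
$$X^j=\min\Bigl\{1+U^j,\ \min_{v\text{ active}}\bigl(\inf I_v^j+|I_v^j|\,U^j\bigr)\Bigr\},$$
and let $\mu_*$ be the law of $X$. Given the active sites, $X$ is uniform on a product of intervals, which we call a *cell*. Distinct cells are disjoint, so $\mu_*$ has a density that is constant on each cell.

The vector $X$ is nondecreasing in the $U^j$ and in the indicators of inactivity. Nondecreasing functions of finitely many independent variables are associated, and association passes to limits in distribution (ESARY *et al.* [1967]). Thus $\mu_*$ is associated.

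**Illustration:** For $p=2$, a group is a descending staircase of $2^s$ boxes, with $s=4^{v_1}$. Each staircase lies to the south-west of the previous one. Two active sites on opposite sides of a box produce a peer for it, which has probability at most of order $4^{-s}$.

For $p=3$, the sets are $\{1,2,3\},\{1,2\},\{1,3\},\{1\}$. The two middle sets let many groups with the same $v_1$ lie side by side. A heavier and a lighter group can still combine to produce a peer. The spacing of the values of $s$ ensures that the lighter group is then rare enough to compensate for the heavier one (Lemma A.4).

## 5 Concluding Remarks

**Smoothness:** Assuming a smooth density, without bounds on its derivatives, does not improve the rates under (D2) or (D3). For a given $n$, the proof of Theorem 3.2 is unchanged if the sites with $v_1>m+1$ are deleted, where $m$ is the integer chosen in that proof. The laws used in both lower bounds then live on finitely many boxes. An increasing change of units in each coordinate replaces the uniform density on each interval by a $C^\infty$ density that is flat at the endpoints. This preserves (M), (D2), (D3) and the minimax risks, and makes the joint density $C^\infty$ with compact support.

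**Constants:** The results are asymptotic in $n$ for fixed $p$, and they concern mean absolute error. Our constant $C_p$ is doubly exponential in $p$, and the construction of Section 4 takes effect only at very large sample sizes. The theorems identify the best uniform rate, but do not predict the error in a small data set.

**Open issues:** We do not know the best dependence of the constants on $p$. The estimator $\tilde\alpha_n$ preserves order among the observed firms, and we have not studied monotone rules for scoring new firms. Nor do we claim that the smoothed and isotonized estimator of ADT attains our upper bounds.

## APPENDIX: LEMMAS AND PROOFS

**LEMMA A.1.** *Under (M) and (D3), the inequalities (3) hold.*

PROOF: Condition on $(X_i,Y_i)=(x,y)$ and write $\alpha=\alpha(x,y)$. The number $N$ of other firms with inputs at most $x$ is binomial with parameters $n-1$ and $F_X(x)$. We have $\alpha_n=(1+N')/(1+N)$, where $N'$ given $N$ is binomial with parameters $N$ and $\alpha$. Therefore
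$$E(\alpha_n-\alpha)^2=E\,\frac{(1-\alpha)^2+N\alpha(1-\alpha)}{(N+1)^2}\le E\,\frac1{N+1}\le\min\Bigl\{1,\frac1{nF_X(x)}\Bigr\}.$$
Taking square roots and integrating over $(x,y)$ gives the first inequality.

Under (M), the vector of true scores satisfies (2). So $\tilde\alpha_n$ is at least as close to $\alpha_n$ in $\ell^1$ as that vector is. The triangle inequality gives the second inequality. ∎

**LEMMA A.2.** *Let $\kappa=2^{-p}/3$. For any law $\mu$ and any Borel sets $A,A'$ of positive measure, there are $x\in A$, $x'\in A'$ and $S\subset[p]$ such that*
$$F_S(x')\ge\kappa\,\mu(A),\qquad F_{S^c}(x)\ge\kappa\,\mu(A'),\qquad F_S(x')\ge F_S(x).$$

PROOF: Let $Z\sim\mu(\cdot\mid A)$ and $Z'\sim\mu(\cdot\mid A')$ be independent, and put $\tau(z,z')=\{j:z^j\le z'^j\}$. Given $Z'$, the values of $\tau(Z,Z')$ with conditional probability less than $\kappa$ have total conditional probability at most $1/3$. The same is true given $Z$.

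Hence some $(x,x')\in A\times A'$, with $S=\tau(x,x')$, satisfies both
$$P(\tau(Z,x')=S)\ge\kappa\qquad\text{and}\qquad P(\tau(x,Z')=S)\ge\kappa.$$
On the first event, $Z^j\le x'^j$ for all $j\in S$. On the second, $Z'^j<x^j$ for all $j\notin S$. This gives the first two inequalities. The third holds because $x^j\le x'^j$ for $j\in S$. ∎

PROOF OF THEOREM 3.1: We use a labeling argument, in the spirit of SEIDENBERG's [1959] proof of the Erdős–Szekeres theorem.

Letting coordinates tend to infinity in (1) and iterating gives (D3). We may therefore work on $\{F_X>0\}$. Define
$$d_S(x)=\log\frac{F_S(x)}{\sqrt{F_X(x)}}.$$
By (1),
$$d_S(x)+d_{S^c}(x)\le0.\tag{A.1}$$

*Step 1: labels.* From each of the $h+1$ pairs $\{S,S^c\}$, select the set with the larger value of $d_\cdot(x)$. In case of a tie, select the one containing $1$. Let $\mathcal I(x)$ be the family of selected sets, and put
$$j_S(x)=\bigl\lfloor\log_{3/2}(1\vee d_S(x))\bigr\rfloor,\qquad S\in\mathcal I(x).$$

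A *class* is the set of all points with a given family $\mathcal I$ and given labels $(j_S)_{S\in\mathcal I}$. Fix a class $G$, and let $j_*=\min_{S\in\mathcal I}j_S$ and $L_*=(3/2)^{j_*}-1$. For $x,x'\in G$,
$$d_S(x)\le-L_*\qquad\text{for }S\notin\mathcal I,\tag{A.2}$$
$$d_S(x')\le\tfrac32\,(1\vee d_S(x))\qquad\text{for every }S.\tag{A.3}$$
If $j_*=0$, (A.2) follows from (A.1) and $d_S\le d_{S^c}$. If $j_*\ge1$, it follows from (A.1) and $d_{S^c}\ge(3/2)^{j_*}$. Inequality (A.3) follows from the equality of labels when $S\in\mathcal I$, and from (A.2) otherwise.

For $k\ge0$, put
$$G_k=G\cap\bigl\{e^{-k-1}<\sqrt{F_X}\le e^{-k}\bigr\},\qquad\eta_k=\kappa\,e^k\mu(G_k).$$

*Step 2: one scale.* If $\eta_k>0$, Lemma A.2 with $A=A'=G_k$ gives $d_S(x')\ge\log\eta_k$ and $d_{S^c}(x)\ge\log\eta_k$. One of $S$ and $S^c$ is not in $\mathcal I$. By (A.2),
$$\eta_k\le e^{-L_*}.\tag{A.4}$$

*Step 3: two scales.* Let $L\ge0$, and suppose that $\eta_k,\eta_l\ge e^{-L}$ with $g=l-k>0$. Apply Lemma A.2 with $A=G_k$ and $A'=G_l$. Its three inequalities give, in turn,
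$$d_S(x')\ge g-L,\qquad d_{S^c}(x)\ge-g-L,\qquad d_S(x')\ge d_S(x)+g-1.$$
By (A.1), the second implies $d_S(x)\le g+L$.

If $d_S(x)\le1$, the first inequality and (A.3) give $g\le L+3/2$. If $d_S(x)>1$, the third and (A.3) give
$$g-1\le\tfrac12d_S(x)\le\tfrac12(g+L).$$
In both cases $g\le L+2$. So at most $L+3$ indices $k$ satisfy $\eta_k\ge e^{-L}$. Together with (A.4), this yields
$$\sum_k\eta_k=\int_{L_*}^\infty\#\{k:\eta_k\ge e^{-L}\}\,e^{-L}\,dL\le(L_*+4)e^{-L_*}.$$
Consequently,
$$\int_GF_X^{-1/2}\,d\mu\le\frac e\kappa\,(L_*+4)e^{-L_*}.\tag{A.5}$$

*Step 4: counting classes.* On $\{F_X\ge1/n\}$ we have $d_S\le\frac12\log n$. A class meeting this set therefore has all its labels at most $J=\log_{3/2}\log n$.

Among these classes, at most $2^{h+1}(h+1)(J+1)^h$ have a given value of $j_*$: choose $\mathcal I$, then a set carrying the smallest label, then the other $h$ labels. The right side of (A.5) is summable over $j_*\ge0$. Hence
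$$\int_{\{F_X\ge1/n\}}F_X^{-1/2}\,d\mu\le C'_p(J+1)^h.$$

*Step 5: the remaining points.* Fix $\mathcal I$ and let $A=\{x:0<F_X(x)<1/n,\ \mathcal I(x)=\mathcal I\}$. On $A$, we have $F_S\le\sqrt{F_X}<n^{-1/2}$ for every $S\notin\mathcal I$. Lemma A.2 with $A'=A$ then gives $\kappa\mu(A)\le n^{-1/2}$. Summing over $\mathcal I$, these points contribute at most $2^{h+1}/\kappa$ to $M_n(\mu)$. ∎

All the lower bounds use outputs of the following form. Given a function $\theta$ with values in $[0,1]$, let $\xi\in\{0,1\}$ satisfy $P(\xi=1\mid X)=\theta(X)$. Put $Y=\xi\mathbf 1+V$, where $\mathbf 1=(1,\dots,1)$ and $V$ is uniform on $(0,1)^q$ and independent of $(X,\xi)$. Let $H$ be the df of $V$ and $\bar\theta(x)=E[\theta(X)\mid X\le x]$. Then
$$\alpha(x,y)=H(y)-\bar\theta(x)\,[H(y)-H(y-\mathbf 1)].\tag{A.6}$$
Thus (M) holds whenever $\bar\theta$ is nondecreasing. The next lemma is a form of Assouad's method (see TSYBAKOV [2009], Chapter 2).

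**LEMMA A.3.** *Let $(B_v)$ be finitely many disjoint boxes, on each of which $\mu$ has a constant density. Suppose that $\pi_v=\mu(B_v)>0$ and that $F_X\le\Gamma\pi_v$ on $B_v$. Let $\psi_v$ vanish off $B_v$ and equal either $1$ or $\prod_j(1-2u^j)$ on $B_v$, where $u\in(0,1)^p$ is the rescaled position in the box. Put*
$$\theta_\sigma=\theta_0-\sum_v\sigma_v\varepsilon_v\psi_v,\qquad\sigma_v\in\{0,1\},\qquad0<\varepsilon_v\le\tfrac14(n\pi_v)^{-1/2}.$$
*Suppose that every $\theta_\sigma$ takes values in $[0,1]$, and in $[1/4,3/4]$ on the boxes. Then the corresponding laws $P_\sigma$ satisfy*
$$\inf_T\max_\sigma r_n(T,P_\sigma)\ge\frac{2^{-q-4}\,6^{-p}}\Gamma\sum_v\pi_v\varepsilon_v.$$

PROOF: Fix $i$ and $v$, and let $\sigma,\sigma'$ differ only at $v$. By (A.6), for $(x,y)\in B_v\times(0,1)^q$,
$$|\alpha_\sigma(x,y)-\alpha_{\sigma'}(x,y)|\ge\frac{\varepsilon_v}\Gamma\,H(y)\prod_ju^j(1-u^j).\tag{A.7}$$
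On this set, both laws dominate the measure $\frac14\mu(dx)\,dy$.

The Kullback–Leibler divergence between $P_\sigma$ and $P_{\sigma'}$ is at most their $\chi^2$ divergence, which is at most $\frac{16}3\pi_v\varepsilon_v^2\le1/(3n)$. By Pinsker's inequality, the two laws of the other $n-1$ observations are within total variation distance $1/2$. So, given $(X_i,Y_i)=(x,y)$, the two expected errors of $T_i$ add up to at least half the right side of (A.7).

Integrating, the two values of $E[\,|T_i-\alpha(X_i,Y_i)|\,\mathbb 1(X_i\in B_v)]$ add up to at least $2^{-q-3}6^{-p}\pi_v\varepsilon_v/\Gamma$. Now average over $\sigma$, sum over $v$, and average over $i$. ∎

**LEMMA A.4.** *Under $\mu_*$, every site $v$ satisfies*
$$\mu_*(B_v)\ge\tfrac78\,4^{-s(v)},\qquad\sup_{x\in B_v}F_X(x)\le\bigl(11+8(h+1)^2\bigr)\,4^{-s(v)}.$$

PROOF: Write $s=s(v)$, and note that $4^{v_1}\le s<\frac43\,4^{v_1}$. If $v$ is the only active site, then $X\in B_v$. This gives the first bound.

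Say that a site $w$ *covers* input $j$ if $w=v$ or if $w$ is below $v$ in order $j$. For $x\in B_v$, the event $X\le x$ requires every input to be covered by an active site.

Suppose that $w\ne v$ first differs from $v$ at position $k$. It has *type* $k^+$ if $w_k>v_k$, and it then covers exactly $A_k$. Otherwise it has type $k^-$, and it covers exactly $A_k^c$.

Put $g_k=2\cdot4^{v_k}$ for $k\le h$ and $g_{h+1}=0$, so that $g_k$ decreases with $k$. For $k\le h$:

- a site of type $k^+$ has $s(w)-s\ge4^{v_k+1}-\frac43\,4^{v_k}\ge g_k$;
- a site of type $k^-$ has $s-s(w)\le\frac43\,4^{v_k}\le g_k$.

For $k=h+1$ we have $s(w)=s$. Let $\lambda_k^\pm$ be the expected number of active sites of type $k^\pm$. By (5),
$$\lambda_k^+\le2^{1-s-g_k},\qquad\lambda_k^-\le2^{1-s+g_k}.\tag{A.8}$$

Now consider a minimal family of active sites covering all the inputs.

*One site.* It is $v$, or it has type $1^+$. In the second case $s(w)\ge4^{v_1+1}\ge2s$. By (5), the total probability is at most $3\cdot4^{-s}$.

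*Two sites.* One of them covers input $1$, so it has a type $l^+$. If the other has type $k^+$, then $\lambda_l^+\lambda_k^+\le4\cdot4^{-s}$ by (A.8). If the other has type $k^-$, covering requires $A_k\subset A_l$. Then $l\le k$ by (4), so $g_l\ge g_k$ and $\lambda_l^+\lambda_k^-\le4\cdot4^{-s}$. By independence and a union bound over the types, the probability is at most $8(h+1)^2\,4^{-s}$.

*Three or more sites.* Sites of type $1^-$ cover nothing. Every member of a minimal family therefore has $w_1\ge v_1$, and so $s(w)\ge4^{v_1}$. By (5), three such sites are active with probability at most $(2^{1-4^{v_1}})^3$. This is at most $8\cdot4^{-s}$, since $3\cdot4^{v_1}\ge2s$.

Adding the three bounds proves the lemma. ∎

PROOF OF THEOREM 3.2: Let $m$ be the largest integer with $2^{-7\cdot4^m}\ge n^{-1/5}$. Then $m\sim\log_4\log n$, and we take $n$ large enough that $m\ge h$. Let $\mathcal V$ be the finite set of sites with $v_1\le m$. Put
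$$z=\frac1{|\mathcal V|+1},\qquad O=(0,z)^p,\qquad\omega=\mu_*(O),\qquad\pi_v=\mu_*(B_v).$$
If a site outside $\mathcal V$ is active, then $X\in O$. Otherwise all the coordinates of $X$ exceed $z$.

The set $O$ contains the boxes of a group with $v_1=m+1$, for which $s<6\cdot4^m$. For $v\in\mathcal V$ we have $2s(v)<6\cdot4^m$. Lemma A.4 and (5) therefore give
$$n^{-1/5}\le\omega\le\tfrac18,\qquad\pi_v\ge n^{-1/5}\quad(v\in\mathcal V).$$
With $\varepsilon_v=\frac14(n\pi_v)^{-1/2}$, it follows that
$$\varepsilon_v\le\tfrac14n^{-2/5}\le\tfrac12\,\omega\pi_v.\tag{A.9}$$

Let $\lceil x\rceil$ be the upper corner of the cell containing $x$. Set $\theta_\sigma=0$ on $O$. On the other cells of positive mass, set
$$\theta_\sigma(x)=\frac{1-\omega}2+\frac\omega2\,F_X(\lceil x\rceil)-\sum_{v\in\mathcal V}\sigma_v\varepsilon_v\,\mathbb 1(x\in B_v).$$
On $B_v$ we have $F_X(\lceil x\rceil)\ge\pi_v$. So (A.9) gives
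$$\frac{1-\omega}2\le\theta_\sigma\le\frac12\qquad\text{outside }O.\tag{A.10}$$

*The outputs are stochastically nondecreasing.* The function $\theta_0$ is nondecreasing, and $\theta_\sigma\le\theta_0$ with equality off the boxes. Also, $\theta_\sigma$ is constant on each cell. It remains to consider $x\le x'$ in different cells outside $O$, with $x'\in B_v$. Then $F_X(\lceil x'\rceil)-F_X(\lceil x\rceil)\ge\pi_v$, and (A.9) gives
$$\theta_\sigma(x')\ge\theta_0(x)\ge\theta_\sigma(x).$$

*Condition (M) holds.* If some coordinate of $x$ is at most $z$, then $\bar\theta_\sigma(x)=0$. Otherwise $\{X\le x\}$ contains $\{X\in O\}$, so
$$\bar\theta_\sigma(x)\le\frac12\Bigl(1-\frac\omega{F_X(x)}\Bigr)\le\frac{1-\omega}2.$$
Increasing such an $x$ adds only mass outside $O$. By (A.10), this cannot lower the average $\bar\theta_\sigma$.

*The risk.* By Lemma A.4 and (A.10), Lemma A.3 applies with $\psi_v$ the indicator of $B_v$ and with $\Gamma$ depending only on $p$. Each group has $2^s$ sites, each with $\sqrt{\pi_v}\ge\sqrt{7/8}\;2^{-s}$. Hence
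$$\sum_{v\in\mathcal V}\pi_v\varepsilon_v=\frac1{4\sqrt n}\sum_{v\in\mathcal V}\sqrt{\pi_v}\ge\frac1{5\sqrt n}\binom mh.$$
Since $\binom mh\asymp(\log\log n)^h$, the lower bound follows.

Theorem 3.1 and (3) give the matching upper bound on $R_n(\mathrm{D2})$ for every $p\ge1$. For $p=1$ we have $h=0$, and the lower bound is the one proved for the uniform law below. ∎

PROOF OF THEOREM 3.3: *Assumption (D1).* Let $W_j$ be the conditional df of $X^j$ given $X^1,\dots,X^{j-1}$, evaluated at $X^j$. The $W_j$ are independent and uniform (the Rosenblatt transform). By (D1),
$$P(X^j\le x^j\mid X^k\le x^k,\ k<j)\ge P(X^j\le x^j\mid X^k=x^k,\ k<j).$$
Multiplying over $j$ gives $F_X(X)\ge\prod_jW_j$. Hence $M_n(\mu)\le2^p$, and (3) gives the upper bound.

For the lower bound, let $\mu$ be uniform on the single box $(0,1)^p$. Apply Lemma A.3 with $\psi=1$, $\theta_0=1/2$ and $\varepsilon=1/(4\sqrt n)$. Both functions $\bar\theta_\sigma$ are constant, so (M) holds.

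*Assumption (D3), $p=2$.* Here (D3) is the same as (1). The result follows from (3) and Theorems 3.1 and 3.2.

*Assumption (D3), $p\ge3$: upper bound.* We have $F_X(X)\ge\min_jF_{\{j\}}(X)^p$, so $P(F_X(X)\le t)\le p\,t^{1/p}$. Therefore
$$\frac{M_n(\mu)}{\sqrt n}=\int_0^1P\Bigl(F_X(X)<\frac1{nu^2}\Bigr)du\le\frac{p^2}{p-2}\,n^{-1/p}.$$

*Assumption (D3), $p\ge3$: lower bound.* We perturb along an antichain, as is usual in isotonic regression (see HAN, WANG, CHATTERJEE and SAMWORTH [2019]), while maintaining (D3) and (M).

Let $n\ge4^p$, $\delta=1/\lceil n^{1/p}\rceil$ and $N=\delta^{1-p}$. Define an integer vector $K$ by the following mixture.

- For each $v=1,\dots,N$, with probability $\pi=\delta^p$, take $K=b_v=(v,N+1-v,1,\dots,1)$.
- With probability $1/4$, draw the coordinates independently, each equal to $0$ with probability $4\delta$ and to $N+1$ otherwise.
- With the remaining probability, set every coordinate equal to $N+1$.

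Each coordinate satisfies $P(K^j\le N)=2\delta$. Suppose that $k\in\{0,\dots,N+1\}^p$ has exactly $i$ coordinates at most $N$. If $i\ge2$,
$$P(K\le k)\ge\tfrac14(4\delta)^i\ge(2\delta)^i\ge\prod_jP(K^j\le k^j).$$
If $i\le1$, the two outer terms are equal. So $K$ satisfies (D3). Let $X=K+U$, with $U$ independent of $K$ and uniform on $(0,1)^p$. Conditioning on $U$ shows that $X$ also satisfies (D3).

Put $O=(0,1)^p$, $\omega=\mu(O)=4^{p-1}\pi$ and $B_v=b_v+O$. For $x\in B_v$, the event $X\le x$ consists, up to a null set, of $O$ and a part of $B_v$. Thus $\omega\le F_X(x)\le4^p\pi$ on $B_v$.

Take $\theta_0=0$ on $O$ and $\theta_0=1/2$ elsewhere. Take $\psi_v=\prod_j(1-2u^j)$ on $B_v$, and $\varepsilon_v=1/4$, which is allowed because $n\pi\le1$.

It remains to verify (M). The integral of $\psi_v$ over $\{X\le x\}$ vanishes unless $x\in B_v$. Off the boxes, therefore,
$$\bar\theta_\sigma(x)=\frac12\Bigl(1-\frac{\omega\prod_j\min(x^j,1)}{F_X(x)}\Bigr).$$
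As a function of $x^j$, this expression is constant on $(0,1]$, where $F_X$ is proportional to $x^j$. It is nondecreasing on $[1,\infty)$.

Inside $B_v$ we have $\bar\theta_\sigma\le\frac34\pi/\omega<1/4$, and increasing $x$ within the box adds mass on which $\theta_\sigma\ge1/4$. So $\bar\theta_\sigma$ is nondecreasing there too. Being continuous on $(0,\infty)^p$, it is nondecreasing along every line parallel to an axis, and (M) holds.

Lemma A.3 with $\Gamma=4^p$ now gives a lower bound of order $N\pi=\delta\asymp n^{-1/p}$. ∎
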